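# Subcubic algorithms for Pareto optimal exchange with bounded cycles and strict preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange among $n$ agents who each own one item and have strict preferences, when no exchange cycle may contain more than $L$ agents. Aziz (2019) showed how to compute an individually rational allocation that is Pareto optimal subject to this bound, with a running time of $O(n^3)$ on dense markets. We give a randomized algorithm that, for every $L$, returns the same allocation with high probability in time $O(n^{2.723})$. For $L=o(\log n)$, and hence for every fixed $L$, a second algorithm always returns an allocation with the two properties, in expected time $O(n^{2.394})$. For $L=3$ we give a deterministic algorithm whose exponent is that of matrix multiplication, $\omega<2.372$. For every fixed $L\ge3$ the problem is at least as hard as triangle detection.

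*Keywords:* Kidney exchange; Housing markets; Pareto optimality; Individual rationality; Matrix multiplication

## 1. Introduction

In a Shapley–Scarf housing market [20], agents trade indivisible items along cycles. Applications such as kidney exchange limit the number of agents in a cycle [1]. An allocation whose cycles each have at most $L$ agents is an *$L$-allocation*. It is *$L$-efficient* if no other $L$-allocation Pareto dominates it.

With ties, finding an $L$-efficient allocation is NP-hard already for $L=3$ [1,5]. For strict preferences, the Priority Cycles Algorithm (PCA) of Aziz [5, Proposition 2] finds an individually rational and $L$-efficient allocation in time $O(n(n+m))$, where $m$ is the total length of the lists of acceptable items. PCA runs one graph search per agent, so this bound is cubic on dense markets.

We improve the worst-case exponent for strict preferences and every $L$. Our main result is a Monte Carlo algorithm that computes the outcome of PCA in time $O(n^{2.723})$. It proceeds as if all cycles were short and checks this guess in batches. A wrong guess reveals a long cycle, and removing that cycle pays for the wasted work.

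For $L=o(\log n)$ we give a Las Vegas algorithm with expected time $O(n^{2.394})$. It exploits the freedom to choose who starts the next cycle, and postpones any agent for whom the market has recently changed too much. For $L=3$ the exponent drops to $\omega$ without randomization. An exponent below $\omega$ for any fixed $L\geq 3$ would give such an exponent for triangle detection, which to our knowledge is open. Table 1 collects the bounds.

**Table 1.** Running-time exponents, rounded up, for finding an individually rational and $L$-efficient allocation under strict preferences. Entries use the matrix multiplication bounds (1). Entries in brackets also use the recent bound (2).

| Method | $L=3$ | $L=o(\log n)$ | General $L$ |
|---|---|---|---|
| PCA [5] | 3 | 3 | 3 |
| PCA with a dynamic matrix inverse (Section 2) | 2.529 [$2.5+\varepsilon$] | 2.529 [$2.5+\varepsilon$] | 2.765 [$2.75+\varepsilon$] |
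| This paper | **2.372** [$2.25+\varepsilon$] | **2.394** [2.290] | **2.723** [2.684] |
| Type of our algorithm | deterministic (Proposition 2) | Las Vegas (Proposition 3) | Monte Carlo (Proposition 4) |

## 2. Related work

Most algorithmic work on bounded exchange cycles concerns NP-hard objectives, such as maximizing the number of trades [1]. Balbuzanov [6] studies fairness and incentives under strict preferences. The closest work is [5], whose choice procedure underlies all our algorithms. We know of no later improvement of its running time.

Dynamic graph algorithms give a stronger benchmark. Each step of PCA deletes a vertex and asks for all distances to one target. Sankowski's dynamic matrix inverse [17] supports an entry update and a row query in time $O(n^{1.529})$. Run over truncated polynomials [18], it gives distances up to $h$ at about $h$ times this cost. Longer distances can be assembled from a random hitting set [21] in time about $n^2/h$. This routine combination gives the second row of Table 1.

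Van den Brand, Nanongkai and Saranurak [9] show that the worst-case cost of entry updates with row queries is optimal under a variant of the online matrix-vector conjecture. Our gains come instead from the structure of the exchange problem. The recent distance oracle of van den Brand, Karczmarz and Patel [8] takes time $O(n^{1.58})$ per operation. However, each of its queries concerns one pair of vertices, whereas a step of PCA may examine $\Theta(n)$ pairs.

We borrow several tools:

- low-rank updates with periodic rebuilding and look-ahead [9,17,18];
- recursive delayed updates [13];
- hitting sets [21];
- colour-coding in the form of universal sets [3,14];
- the isolation of witnesses of a matrix product [19], and the use of sampled witnesses under deletions (see e.g., [7]).

Our contributions are the postponement rule of Algorithm 1, the speculation scheme of Algorithm 2, and their analyses.

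## 3. Model and concepts

The agents are $N=\{1,\dots,n\}$, and agent $i$ owns item $e(i)$. Unless stated otherwise, each agent $i$ has a strict order $\succ_i$ on the items. An allocation $\mu$ is *individually rational* (IR) if $\mu(i)\succsim_i e(i)$ for all $i$. An $L$-allocation is *$L$-efficient* if no $L$-allocation is at least as good for all agents and better for one. It is *weakly $L$-efficient* if no $L$-allocation is better for all agents. We may assume $L\le n$.

The *list* of agent $u$ consists of the agents $w$ with $e(w)\succsim_u e(u)$, in decreasing order of preference. The digraph $G$ on $N$ has an arc $(u,w)$ for each $w\ne u$ on the list of $u$. Its adjacency matrix is $A$. For $S\subseteq N$, let $d_S(u,w)$ be the distance from $u$ to $w$ after deleting all arcs whose tail is in $S$. We write $M[I,J]$ for the submatrix of $M$ with rows $I$ and columns $J$.

**The priority process.** The process has $n$ *steps*. In each step one agent, the *chooser*, receives an item. If no cycle is open, some agent $s$ who has not yet chosen opens one. She is its *root* and first chooser.

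Let $S$ be the set of all choosers so far and $P$ the set of choosers in the open cycle. Both sets include the current chooser. Put $\ell=L-|P|$. The *state* of the step is $(S,s,\ell)$, and an agent $u$ is *feasible* if
$$d_S(u,s)\le \ell .$$
The chooser receives the item of the first feasible agent $u$ on her list. If $u=s$, the cycle closes. Otherwise $u\notin S$, and $u$ is the next chooser.

PCA is this process with the smallest available index as root. Our formulation makes explicit that the return path to the root cannot pass through the current chooser. The next lemma is the correctness argument of [5], which does not depend on how roots are selected.

**Lemma 1.** *For strict preferences and any selection of roots, the priority process is well defined and returns an IR and $L$-efficient allocation.*

**Proof.** A root is feasible and is on her own list. Any other chooser $v$ was feasible in the previous step, so $1\le d_{S\setminus\{v\}}(v,s)\le\ell+1$. The second vertex $u$ of a corresponding shortest path is on her list and satisfies $d_S(u,s)=d_{S\setminus\{v\}}(v,s)-1$. Hence a choice exists and $\ell\ge0$. The outcome $\mu$ is therefore an IR $L$-allocation.

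Let $\nu$ be an $L$-allocation that every agent weakly prefers to $\mu$. Then $\nu$ is IR. Suppose that it agrees with $\mu$ on all choosers before $v$, and let $\nu(v)=e(u)$. The cycle of $\nu$ through the current root $s$ avoids the closed cycles and runs through $P$ to $v$. It then returns from $u$ to $s$ using at most $L-|P|$ arcs, none with tail in $S$. Thus $u$ is feasible and $\mu(v)\succsim_v\nu(v)$. Strictness gives $\mu(v)=\nu(v)$, and by induction $\mu=\nu$. $\square$

**Matrix multiplication.** We use the word RAM. The symbol $\varepsilon$ denotes an arbitrarily small positive constant, and $\tilde O$ hides factors polylogarithmic in $n$. Let $\omega(a,b,c)$ be the exponent, over the rationals, of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. Put $\omega(t)=\omega(1,t,1)$ and $\omega=\omega(1)$. Our integers have polylogarithmically many bits, and products modulo a prime are computed over the integers, so these exponents also bound running times.

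The function $\omega(a,b,c)$ is symmetric, homogeneous, monotone and convex. Splitting into blocks gives, for $0<c\le b\le 1$,
$$\omega\le1-b+\omega(b),\qquad \omega(1,b,c)\le 1-b+b\,\omega(c/b).$$
From [2,22] we have
$$\omega(0.32)=2,\quad \omega(0.7)\le2.152770,\quad\omega(0.8)\le2.220639,\quad\omega(0.9)\le2.293941,\quad\omega<2.372.\tag{1}$$
Following the bound $\omega\le 9/4$ of [15], recent preprints give (see [12], and also [4])
$$\omega(t)\le 1+t+\frac1{4t}\qquad\text{for } \tfrac12\le t\le 1.\tag{2}$$
We use (2) only where we say so.

## 4. Computing an individually rational and $L$-efficient allocation

We begin with a limit on what can be expected. The reduction is the usual layering construction for cycle detection.

**Proposition 1.** *Fix $L\ge3$ and $\beta\ge2$. If an IR and $L$-efficient allocation for strict preferences can be found in time $O(n^\beta)$, then a triangle in an $n$-vertex graph can be detected in time $O(n^\beta)$.*

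**Proof.** Given a simple undirected graph on $V$, take the agents $V\times\{1,\dots,L\}$. For each ordered pair $(a,b)$ of adjacent vertices, add the arcs $(a,1)\to(b,2)$, $(a,2)\to(b,3)$ and $(a,L)\to(b,1)$. Also add $(a,i)\to(a,i+1)$ for all $a$ and $3\le i<L$. Each agent ranks her out-neighbours arbitrarily.

The digraph has a cycle with at most $L$ vertices if and only if the graph has a triangle. Hence an IR and $L$-efficient allocation differs from the endowment if and only if there is a triangle. $\square$

### 4.1. Three-way exchanges

**Proposition 2.** *For strict preferences and $L=3$, the outcome of PCA can be computed deterministically in time $O(n^{\omega+\varepsilon})$.*

**Proof.** Between cycles, let $R$ be the set of agents who have not chosen, and put $C_R=A[N,R]\,A[R,N]$. In the first step of a cycle with root $s$, an agent $u\neq s$ is feasible if and only if $u\in R$ and $A[u,s]+C_R[u,s]>0$. In later steps $\ell\le1$, so feasibility can be read from $A$. Given column $s$ of $C_R$, we can thus build the cycle in time $O(n)$.

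We process an interval $I$ of potential roots recursively, given $C_R[N,I]$. If $I=\{s\}$, we build the cycle of $s$ provided that $s\in R$. Otherwise we split $I$ into halves $I_1,I_2$ and process $I_1$. This removes a set $D$ of at most $3|I_1|$ agents. We subtract $A[N,D]\,A[D,I_2]$ from the stored columns of $I_2$ and process $I_2$.

The time for an interval of length $k$ satisfies $T(k)\le2T(\lceil k/2\rceil)+O(nk^{\omega-1+\varepsilon})$ and $T(1)=O(n)$. Starting from $C_N=A^2$, the total is $O(n^{\omega+\varepsilon})$. $\square$

### 4.2. Small cycle bounds

For longer cycles, deleting a few agents may change the distances of almost all agents to a given root. This cannot happen often for the same root. We therefore try roots at random and skip those for which it has just happened.

**Proposition 3.** *Let preferences be strict, let $L=o(\log n)$, and fix $0<c\le b\le1$. There is a randomized algorithm that always returns an IR and $L$-efficient allocation and has expected running time $O(n^{\gamma+\varepsilon})$, where*
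$$\gamma=\max\{\,1-b+\omega(b),\ \ 1-c+\omega(1,b,c),\ \ 1+2c\,\}.$$
*For suitable $b$ and $c$ this is $O(n^{2.394})$, and it is $O(n^{2.290})$ under (2).*

**Proof.** By [14], we can construct a family $\mathcal F$ of $2^LL^{O(\log L)}\log n=n^{o(1)}$ subsets of $N$, in time $n^{1+o(1)}$, with the following property. For all disjoint $P,Q\subseteq N$ with $|P|+|Q|\le L$, some $F\in\mathcal F$ contains $Q$ and avoids $P$. Put
$$\Lambda=(L+1)|\mathcal F|=n^{o(1)},\qquad k=\lceil n^c\rceil,\qquad K=k\lceil n^{b-c}\rceil .$$

For $R\subseteq N$ and $F\in\mathcal F$, let $A_{R,F}$ be $A$ with the rows outside $R\cap F$ set to zero. For $s\in N$ and $0\le j\le L$, let $B_j(R)$ be the support of column $s$ of $A_{R,F}^j$. Let $W_j(u,R)$ be the set of out-neighbours of $u$ in $G$ that lie in $B_j(R)$. We suppress $F$ and $s$ in this notation. These sets can only shrink as $R$ shrinks, and
$$B_0(R)=\{s\},\qquad B_{j+1}(R)=\{u\in R\cap F: W_j(u,R)\ne\emptyset\}.\tag{3}$$

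Suppose that $s$ opens a cycle when $R$ is the set of agents who have not chosen. At each step of this cycle, $u$ is feasible if and only if $u\in B_j(R)$ for some $j\le\ell$ and some $F$ disjoint from $P$. The "if" direction is immediate. For the converse, take $Q$ to be the vertices other than $s$ on a shortest return path from $u$. Hence the cycle can be built in time $n^{1+o(1)}$ once the sets $B_j(R)$ are known for this $s$ and all $F,j$.

---

**Algorithm 1.** Priority cycles with postponed roots

1. Set $R\leftarrow N$. Repeat lines 2–4, which form a *block*, until $R=\emptyset$.
2. Set $R_0\leftarrow R$. Draw $k$ agents from $N$, uniformly and independently.
3. For each drawn agent $s$ and all $F,j$, compute column $s$ of $A_{R_0,F}^j$, denoted $y_j$. Also compute the witnesses of the sets $W_j(u,R_0)$, $u\in N$, as defined below.
4. For each drawn agent $s$ in turn, perform the following *trial*. Put $X_j=B_j(R_0)\setminus B_j(R)$, and call $s$ *heavy* if $|X_j|>k$ for some $F,j$. If $s\in R$ and $s$ is not heavy, build the cycle with root $s$ and remove its agents from $R$.

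---

The output is correct by Lemma 1. Note that the sets $R_0$ and $R$ at a trial depend only on the agents drawn for earlier trials. We use the term heavy for any agent who meets the condition in line 4, whether drawn or not.

*Witnesses.* At the start, for each $i=0,\dots,\lceil\log_2n\rceil$, draw $\lceil6\ln n\rceil$ independent sets $Z\subseteq N$, each containing every agent independently with probability $2^{-i}$. List all these sets in a fixed order. The *witness* of a set $W$ is the element of $Z\cap W$ for the first $Z$ with $|Z\cap W|=1$, if there is such a $Z$.

For a fixed nonempty $W$, a set drawn with rate in $(1/(2|W|),\,1/|W|]$ meets $W$ in exactly one element with probability at least $1/(2e)$. So $W$ has a witness with probability at least $1-1/n$. By symmetry, the witness is uniform on $W$ given that it exists.

For $a\in\{0,1,2\}$, let $T_{Z,a}[u,w]=A[u,w]\,w^a$ for $w\in Z$, and let the other entries be zero. Put $\sigma_a=(T_{Z,a}\,y_j)(u)$, so that
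$$\sigma_a=\sum_{w\in Z\cap W_j(u,R_0)}w^a\,y_j(w).$$
All weights $y_j(w)$ in this sum are positive. By the equality case of the Cauchy–Schwarz inequality, $|Z\cap W_j(u,R_0)|=1$ if and only if $\sigma_0>0$ and $\sigma_0\sigma_2=\sigma_1^2$. The element is then $\sigma_1/\sigma_0$.

*Implementing line 3.* Let $\mathcal T$ consist of the identity and the $O(\log^2n)$ matrices $T_{Z,a}$. We need $k$ columns of $TA_{R_0,F}^j$ for all $T\in\mathcal T$, $F$ and $j$. Their entries have $O(L\log n)$ bits.

We store the full matrices $TA_{R^*,F}^j$ for a set $R^*$ that is reset to $R$ every $K$ trials. Then $D=R^*\setminus R_0$ has at most $LK$ elements. Write $M=A_{R^*,F}$ and $M_0=A_{R_0,F}$. The matrix $M-M_0$ agrees with $M$ on the rows $D$ and is zero elsewhere. Telescoping gives
$$TM_0^{\,j}=TM^j-\sum_{i=0}^{j-1}(TM^i)[N,D]\;M[D,N]\;M_0^{\,j-1-i}.\tag{4}$$
We evaluate (4) on the required columns, in increasing order of $j$, multiplying from right to left. For $k$ columns this takes time $O(n^{\omega(1,b,c)+\varepsilon})$. For all $n$ columns, as needed at a reset, it takes time $O(n^{\omega(b)+\varepsilon})$. The initial matrices take time $O(n^{\omega+\varepsilon})$.

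*Implementing line 4.* For each $F$ we compute $X_0=\emptyset,X_1,X_2,\dots$ in order. We stop as soon as one of these sets has more than $k$ elements. Suppose that $X_j$ is known and $|X_j|\le k$. By (3), an agent $u\in B_{j+1}(R_0)$ lies in $X_{j+1}$ if and only if $u\notin R$ or $W_j(u,R_0)\subseteq X_j$.

If $W_j(u,R_0)$ has a witness outside $X_j$, the inclusion fails. Otherwise we perform a *check*. By positivity of the weights, the inclusion holds if and only if
$$y_{j+1}(u)=\sum_{w\in X_j}A[u,w]\,y_j(w).$$
A check takes time $\tilde O(k)$. Apart from its checks, a trial takes time $n^{1+o(1)}$. The sets $X_j$ are computed exactly whatever the sets $Z$ are, so the evolution of $R$ is independent of the sets $Z$.

*The number of trials.* Fix $s$. If $s$ is heavy at some trial of a block, then one of her $\Lambda$ sets $B_j$ loses more than $k$ elements during that block. This happens in at most $\Lambda n/k$ blocks. Hence $s$ is heavy in at most $\Lambda n$ trials.

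In each other trial, conditional on the earlier draws, $s$ is drawn with probability $1/n$, and she is then outside $R$ after the trial. So $s$ remains in $R$ after $\Lambda n+t$ trials with probability at most $(1-1/n)^t$. By a union bound over $s$, the expected number of trials is at most $\Lambda n+O(n\log n)=n^{1+o(1)}$.

*The number of checks.* Using the sets $R_0$ and $R$ at trial $t$, define for every $s\in N$
$$\varphi_t(s)=\sum_{F,j,u}\left(1-\frac{|W_j(u,R)|}{|W_j(u,R_0)|}\right),$$
where terms with a zero denominator are omitted. Put $\varphi_t=0$ after termination. Let $s_t$ be the agent drawn for trial $t$. Conditional on all drawn agents, the expected number of checks in trial $t$ is at most $\varphi_t(s_t)+\Lambda$. This holds because each witness is missing with probability at most $1/n$ and is otherwise uniform.

Fix $s,F,j,u$. If $|W_j(u,\cdot)|$ falls from $a>0$ to $a'$ during a block, then in each trial of that block the corresponding term is at most
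$$\frac{a-a'}{a}\le\sum_{i=a'+1}^{a}\frac1i .$$
Summing over blocks shows that $\sum_t\varphi_t(s)\le k\Lambda n(1+\ln n)$ for every $s$ in every run. Since $s_t$ is uniform and independent of the function $\varphi_t$,
$$\mathbb E\sum_t\varphi_t(s_t)=\frac1n\sum_{s\in N}\mathbb E\sum_t\varphi_t(s)\le k\Lambda n(1+\ln n).$$
All checks together therefore take expected time $n^{1+o(1)}k^2$.

*Total time.* In expectation there are $n^{1-b+o(1)}$ resets and $n^{1-c+o(1)}$ blocks. As $\gamma\ge\omega\ge2$, the bound $O(n^{\gamma+\varepsilon})$ follows.

Take $b=0.9$ and $c=0.69$. By (1) and convexity, $\omega(c/b)\le2.19802$. The three terms of $\gamma$ are then at most $2.39395$, $2.38822$ and $2.38$. Under (2), take $b=0.864$ and $c=0.6447$. The terms are then at most $2+1/(4b)$, $2+b^2/(4c)$ and $1+2c$, all of which are below $2.2895$. $\square$

### 4.3. General cycle bounds

We now come to the main result, in which $L$ is an arbitrary part of the input.

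**Proposition 4.** *Fix $\rho\in(0,1)$ with $\omega(\rho)\le3\rho$ and $\omega(1-\rho)=2$, and fix $C>0$. There is a randomized algorithm that, for strict preferences and any given $L$, runs in time $O(n^{2+\rho+\varepsilon})$ and with probability at least $1-n^{-C}$ returns the outcome of PCA, which is IR and $L$-efficient. For suitable $\rho$ the time is $O(n^{2.723})$, and it is $O(n^{2.684})$ under (2).*

The hypothesis implies $\rho\ge2/3$. Let $h$ be the largest power of two with $h\le n^{1-\rho}$. In this subsection we put
$$K=\lceil n/h\rceil,\qquad U=n^{1+\varepsilon}K .$$
Then $K=\Theta(n^\rho)$, $h\le K$ and $n\le Kh\le2n$. We aim to spend about $U$ time per step.

A *horizon* is an element $g$ of $\{1,2,4,\dots,h,\infty\}$, and we write $\bar g=\min\{g,h\}$. For $g>1$, let $g^-$ be the preceding horizon. An agent $u$ is *$g$-feasible* if $d_S(u,s)\le\min\{\ell,g\}$. The *$g$-process* is PCA with $g$-feasibility in place of feasibility. It is well defined by the argument in the first paragraph of the proof of Lemma 1. The $\infty$-process is PCA itself.

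**Lemma 2.**

*(a) An agent who is not $g$-feasible at some step is not $g$-feasible at any later step of the same cycle.*

*(b) Let $g>1$. Start the $g$-process and the $g^-$-process from the same position with no open cycle. If their first cycles differ, then the cycle of the $g$-process has more than $g^-$ agents.*

**Proof.** Within a cycle $s$ is fixed, $S$ grows and $\ell$ decreases. This gives (a).

For (b), suppose that the cycle of the $g$-process has at most $g^-$ agents. Each agent $u$ selected in it has $d_S(u,s)<g^-$, as the rest of the cycle shows. So $u$ is $g^-$-feasible. Every $g^-$-feasible agent is $g$-feasible, so $u$ is also the first $g^-$-feasible agent on the chooser's list. By induction on the steps, the cycles coincide. $\square$

We next describe how feasibility is tested. Take a prime $p\in[n^{C'},2n^{C'}]$, where $C'$ is a sufficiently large constant. Give each arc of $G$ an independent uniform weight in $\mathbb F_p$. Let $\hat A_S$ be the weighted adjacency matrix with the rows in $S$ set to zero. Over the ring $\mathbb F_p[x]/(x^{h+1})$, put
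$$M_S=(I-x\hat A_S)^{-1}=\sum_{j=0}^h x^j\hat A_S^{\,j}.$$
A ring operation, including the inversion of a unit, takes time $\tilde O(h)$. Independently, form a set $H$ of *hubs* from $\lceil C'K\ln n\rceil$ uniform draws from $N$.

We store $M=M_{S_0}$ in full for a *base* set $S_0$. Let $S\supseteq S_0$ and $D=S\setminus S_0$. The matrix $M[D,D]$ is the identity modulo $x$, so it has an inverse $Q$. We have
$$I-x\hat A_S=M^{-1}+I[N,D]\cdot x\hat A_{S_0}[D,N]\qquad\text{and}\qquad x\hat A_{S_0}M=M-I.$$
The Woodbury identity therefore gives
$$M_S=M-M[N,D]\;Q\;(M-I)[D,N].\tag{5}$$
The *record* of $S$ consists of $Q$ and $M_S[H,H]$.

**Lemma 3.** *Suppose that every set $S$ involved satisfies $|S\setminus S_0|=O(K)$ and comes with its record.*

*(a) The record of $S\cup\{v\}$ can be computed in time $O(U)$.*

*(b) For a state $(S,s,\ell)$ and a horizon $g$, after preparation in time $O(U)$, any agent can be tested for $g$-feasibility in time $O(U\bar g/n)$.*

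*(c) For the states of at most $\bar g$ consecutive steps, all agents can be tested for $g$-feasibility in all these states in total time $O(U\bar g)$.*

*(d) The set $S$ can be made the base in time $O(hn^{\omega(\rho)+\varepsilon})$.*

*For a state and a horizon fixed in advance, all tests are correct except with probability $O(n^{4-C'})$.*

**Proof.** By (5), any submatrix of $M_S$ with $\tilde O(K)$ rows and columns can be multiplied by a vector, from either side, using $\tilde O(K^2)$ ring operations. This takes time $\tilde O(K^2h)=O(U)$.

(a) The matrix $M[D,D]$ gains one row and one column. Its inverse is updated by the block inversion formula in $O(K^2)$ ring operations. The Schur complement in that formula has constant term $1$, so it is a unit.

Applying (5) with $S$ as base and $\{v\}$ in place of $D$ shows that $M_{S\cup\{v\}}[H,H]$ is a rank-one update of $M_S[H,H]$. The update needs only $M_S[H\cup\{v\},v]$ and $M_S[v,H]$. These are matrix-vector products of the kind above.

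(b) We first choose a set of *targets* $z\in H\cup\{s\}$, with radii $0\le r_z\le\bar g$, such that
$$u\text{ is $g$-feasible}\iff d_S(u,z)\le r_z\text{ for some target }z.\tag{6}$$
For finite $g$, the only target is $s$, with $r_s=\min\{\ell,g\}$.

Let $g=\infty$. For each $u$ with $h<d_S(u,s)<\infty$, fix a shortest path from $u$ to $s$. Except with probability $n^{1-C'}$, each of these paths contains a hub among the $h$ vertices following $u$. Assume this. Then every $u\ne s$ with $d_S(u,s)<\infty$ has some $z\in H\cup\{s\}$ with
$$1\le d_S(u,z)\le h,\qquad d_S(u,s)=d_S(u,z)+d_S(z,s).\tag{7}$$

The entries of $M_S$ on $H\cup\{s\}$ come from the record and two matrix-vector products. The lowest degree occurring in $M_S[z,z']$ is $d_S(z,z')$ if this distance is at most $h$, and the entry is zero otherwise. We bound the chance of accidental cancellation at the end of the proof. Run Dijkstra's algorithm on $H\cup\{s\}$ with these distances as arc lengths. By (7) and induction on the distance, this yields $d_S(z,s)$ for every hub $z$, in time $\tilde O(K^2)$.

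The targets are the $z\in H\cup\{s\}$ with $d_S(z,s)\le\ell$, and $r_z=\min\{h,\ell-d_S(z,s)\}$. Now (6) follows from (7) and the triangle inequality.

For either kind of horizon, we declare $u$ to be $g$-feasible if
$$f(u)=\sum_{z\text{ target}}\ \sum_{j=0}^{r_z}\hat A_S^{\,j}[u,z]$$
is nonzero. To evaluate $f$, let $\alpha$ be the vector with $\alpha_z=\sum_{j=0}^{r_z}x^{\bar g-j}$ at each target and zero elsewhere. Then $f(u)$ is the coefficient of $x^{\bar g}$ in $(M_S\alpha)_u$. By (5), $M_S\alpha=M\beta$, where
$$\beta=\alpha-I[N,D]\,Q\,(M-I)[D,N]\,\alpha .$$
The vector $\beta$ is supported on $Y=H\cup D\cup\{s\}$ and is computed in time $O(U)$. Writing $\beta_{w,i}$ for the coefficient of $x^i$ in $\beta_w$, we obtain
$$f(u)=\sum_{w\in Y}\sum_{i=0}^{\bar g}\hat A_{S_0}^{\,i}[u,w]\;\beta_{w,\bar g-i}.\tag{8}$$
This sum has $\tilde O(K\bar g)$ terms, all of whose factors are stored. It can be evaluated in time $O(U\bar g/n)$.

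(c) Prepare each state as in (b). The sets $D$ are nested and there are at most $\bar g\le K$ roots, so the union of the sets $Y$ has size $\tilde O(K)$. Put $q=K\bar g\le2n$. By (8), the required values form the product of an $n\times\tilde O(q)$ matrix and an $\tilde O(q)\times\bar g$ matrix.

From $h\le(Kh)^{1-\rho}$ and $\bar g\le h$ we get $\bar g\le q^{1-\rho}$. The product thus splits into $\tilde O(n/q)$ products of shape $q\times q\times q^{1-\rho}$. Since $\omega(1-\rho)=2$, each takes time $\tilde O(q^{2+\varepsilon/2})$. The total is $O(U\bar g)$.

(d) Compute (5) in full. Each product of polynomial matrices is done by fast evaluation at $2h+1$ points of $\mathbb F_p$, rectangular multiplication, and fast interpolation.

It remains to bound the chance of cancellation. Fix $H$ with the hitting property, and regard $f(u)$, for the correct targets and radii, as a polynomial in the arc weights. Its degree is at most $h$. If the right side of (6) fails, this polynomial is zero. Otherwise there is a path from $u$ to a target $z$ with at most $r_z$ arcs. No other walk from $u$ has the same monomial, so that monomial has coefficient $1$.

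By the Schwartz–Zippel lemma [16,23], a nonzero polynomial of degree at most $h$ vanishes at the random weights with probability at most $h/p$. The same argument applies to the coefficient of degree $d_S(z,z')$ in each entry $M_S[z,z']$ used in (b). There are $O(n^2)$ polynomials in all, so a union bound completes the proof. $\square$

Lemma 3 gives a *direct* way to build a cycle of the $g$-process. At each step we update the record, prepare the state, and scan the chooser's list until a test succeeds. We skip agents who failed a test earlier in the cycle, as Lemma 2(a) allows. There are at most $n$ failed tests and $n$ successful tests per cycle. Hence the first $t$ steps of a cycle take time
$$O\bigl(U(t+\bar g)\bigr).\tag{9}$$
This is within our budget when the cycle has at least about $\bar g$ agents. Algorithm 2 finds shorter cycles at smaller horizons and uses the larger horizon only to verify them in batches.

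---

**Algorithm 2.** $\mathrm{Advance}(g)$

*Input:* a position with no open cycle. The *quota* is $g$ if $g$ is finite, and $n$ if $g=\infty$.

*Effect:* runs the $g$-process for a quota of steps, or until every agent has chosen.

1. If $g=1$, perform one step directly and return.
2. While this call has kept fewer steps than its quota and some agent has not chosen, execute lines 3–6.
3. &emsp;Tentatively call $\mathrm{Advance}(g^-)$.
4. &emsp;Using Lemma 3(c), find the first tentative step, if any, in which the selected agent is not the first $g$-feasible agent on the chooser's list. Call it the *mismatch*.
5. &emsp;Keep the cycles closed before the mismatch, or all closed cycles if there is no mismatch. Undo the other tentative steps.
6. &emsp;If the condition in line 2 still holds, build the next cycle of the $g$-process directly and keep its steps. Stop early if the quota is reached.
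7. Undo any steps beyond the quota and return.

---

**Proof of Proposition 4.** We call $\mathrm{Advance}(\infty)$ from the initial position, with base $S_0=\emptyset$. Records are kept on a stack so that steps can be undone. Steps kept by the outermost call are never undone. In that call only, after line 5 and after each step of line 6, we make the current set $S$ the base if $|S\setminus S_0|\ge K$.

We first analyse the *ideal run*, in which every test is answered correctly.

*Correctness.* No cycle is open at the start of an iteration of the loop. All tentative steps before a mismatch are steps of the $g$-process, and so are the steps of line 6. By induction on the horizon, $\mathrm{Advance}(g)$ has the stated effect. The outermost call therefore produces the outcome of PCA.

A call with finite $g$ holds fewer than $2g$ steps at any moment. This follows by induction, since the call has kept fewer than $g$ steps whenever it calls $\mathrm{Advance}(g/2)$. Hence $|S\setminus S_0|\le K+2h\le3K$ throughout, and Lemma 3 applies.

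*Progress.* We claim that every iteration of a call, except possibly its last, keeps at least $g^-$ steps. In an iteration that is not the last, line 6 builds a complete cycle. There are two cases.

- Suppose that there is no mismatch. The tentative call did not finish the process, since otherwise this iteration would be the last. So it made $g^-$ steps, all of which are steps of the $g$-process. Those undone in line 5 belong to the cycle that line 6 completes.
- Suppose that there is a mismatch. From the position reached in line 5, the $g$-process and the $g^-$-process build different cycles. By Lemma 2(b), the cycle built in line 6 has more than $g^-$ agents.

This proves the claim. A call with finite $g>1$ thus has at most two iterations, and the outermost call has at most $\lceil n/h\rceil$.

*Running time.* Let $T(g)$ be the maximum time of a call, excluding changes of base. By Lemma 3(c) and (9),
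$$T(1)=O(U),\qquad T(g)\le2T(g/2)+O(Ug)\quad\text{for }2\le g\le h.$$
Hence $T(h)=O(Uh\log n)$, and
$$T(\infty)\le\lceil n/h\rceil\bigl(T(h)+O(Uh)\bigr)+O(Un)=O(n^{2+\rho+\varepsilon}\log n).$$

The base changes at most $n/K\le h$ times. By Lemma 3(d) and $\omega(\rho)\le3\rho$, these changes take total time
$$O(h^2n^{\omega(\rho)+\varepsilon})=O(n^{2+\rho+\varepsilon}).$$
The initial matrix is $M_\emptyset=\prod_{i=0}^{\log_2h}\bigl(I+(x\hat A_\emptyset)^{2^i}\bigr)$. It takes time $O(hn^{\omega+\varepsilon})$, which obeys the same bound because $\omega\le1-\rho+\omega(\rho)$. Rescaling $\varepsilon$ absorbs the logarithm.

*Error probability.* The states and horizons tested in the ideal run are determined by the input alone, and there are polynomially many of them. By Lemma 3 and a union bound, for large enough $C'$ all their tests are correct with probability at least $1-n^{-C}$. In that event the actual run coincides with the ideal run. If the actual run exceeds the time bound or finds no choice at some step, we stop and return the endowment.

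*Exponents.* For $\rho=0.7228$, (1) and convexity give $\omega(\rho)\le2.16825<3\rho$. Under (2) we take $\rho=(1+\sqrt3)/4<0.6831$, which solves $1+\rho+1/(4\rho)=3\rho$. In both cases $1-\rho<0.32$, so $\omega(1-\rho)=2$. $\square$

The tie-breaking argument of [5, Proposition 3] carries these bounds over to weak efficiency.

**Corollary 1.** *For preferences with ties, an IR and weakly $L$-efficient allocation can be computed within the bounds of Propositions 2–4, with the same restrictions on $L$ and the same use of randomness.*

**Proof.** Break ties arbitrarily and solve the resulting strict instance. The outcome is IR for the original preferences. An $L$-allocation that every agent strictly prefers to it under the original preferences would also dominate it under the refined ones, contrary to Lemma 1. $\square$

**Remark 1.** Our bounds do not depend on $m$, so PCA remains faster on sufficiently sparse markets. Choosing between the two algorithms gives time $O(\min\{n(n+m),\,n^{2.723}\})$ for strict preferences and every $L$. The gains are asymptotic and rely on fast matrix multiplication.

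**Remark 2.** Propositions 2 and 4 compute the PCA rule itself, which is non-bossy [5]. In Algorithm 1 the order of the roots depends on random draws and on the market. We claim only individual rationality and $L$-efficiency for its outcome.

**Remark 3.** We do not reach the exponent $\omega$ for $L\ge4$. If $\omega=2$, Propositions 3 and 4 give the exponents $11/5$ and $8/3$. Finding a single directed cycle with at most $L$ vertices takes time $O(n^{\omega+\varepsilon})$ for every $L$ [11], as does finding, with randomization, all vertices that lie on such cycles [10]. It remains open whether an IR and $L$-efficient allocation can be found as quickly.
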